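\documentclass[11pt]{article}
\usepackage[textwidth=17cm,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\logit}{logit}
\newcommand{\1}{{\bf 1}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Targeted learning from large data sets without a second-order condition:\\
how informative must the summary measure be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertail, Chambaz and Joly proved a central limit theorem for a targeted minimum loss estimator computed from $n$ out of $N$ independent records, selected by rejective sampling on the basis of a summary measure. They assume that a second-order term is $o_P(n^{-1/2})$. We remove this assumption for a class of parameters covering both of their examples. The term is estimated from $o_P(n)$ additional records, drawn by a multilevel cluster design. The summary may be coarse. Suppose that it hides $d_2$ of the $d$ covariate directions and distinguishes $K\le\infty$ classes, and that the nuisance functions have combined H\"older smoothness $t$. Then the central limit theorem holds, with unchanged variance and asymptotically exact coverage, if $2t>d_2$ and $n^{d/(2t)}=o(\min(N,nK))$. In both examples this condition is also necessary for a uniform central limit theorem, whatever the estimator and the sequential design. Rejective sampling alone requires $2t>d$, however large $N$ is.\\[1ex]
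keywords: second-order term; semiparametric inference; survey sampling; targeted minimum loss estimation (TMLE)
\end{abstract}

\section{Introduction}

A data set that is too large to be read in full often comes with an index. Consider independent and identically distributed (i.i.d.) records $O_1,\dots,O_N$ with law $P_0$. A summary measure $V_i$ of each record is available, but only about $n\ll N$ records can be read. We want a confidence interval with length of order $n^{-1/2}$ for a smooth parameter $\psi_0\equiv\Psi(P_0)$.

Bertail, Chambaz and Joly \cite{BCJ} draw $n$ records by rejective sampling with probabilities proportional to $h(V_i)$ and compute a TMLE \cite{vdLR}. Their Theorem~1 establishes its asymptotic normality. It assumes complexity conditions (their A1 and A2), convergence of the influence curve together with a conservative variance estimator (A3), and a negligible second-order term (A4).

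The last assumption is a substantial restriction. Take the average effect of a binary exposure with $d$ covariates, where the propensity score and the outcome regression have H\"older exponents $\alpha$ and $\beta$. With rate-optimal regression estimators, the product condition used in \cite{BCJ} to obtain A4 amounts to $\alpha\beta>d^2/4$.

Other work treats the empirical process under complex designs \cite{BCC,HW}, efficiency under such designs \cite{CM}, and cross-fitted or two-phase TMLEs \cite{Karim,Qiu}. These TMLEs still need a negligible second-order term. For i.i.d.\ samples the term can be estimated with higher-order influence functions \cite{R08}. In this way Liu, Mukherjee, Newey and Robins \cite{Liu} obtain a central limit theorem when $t\equiv\alpha+\beta>d/2$ and the covariate density is bounded above and below. If $t<d/2$, no root-$n$ consistent estimator can be built from $n$ i.i.d.\ records \cite{R09}.

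We show that even a coarse summary overcomes this barrier, and we determine exactly how informative it must be. Suppose that it hides $d_2$ directions and distinguishes $K$ classes, in a sense defined below. We keep the rejective sample and the targeting step of \cite{BCJ}, and add a correction computed from $o_P(n)$ further records. The corrected TMLE is asymptotically normal, with the variance found in \cite{BCJ}, if
\begin{equation}\label{eq:cond}
2t>d_2\qquad\text{and}\qquad n^{d/(2t)}=o\bigl(\min(N,nK)\bigr).
\end{equation}
If \eqref{eq:cond} fails, no procedure reading $O(n)$ records satisfies such a theorem uniformly over the model. There is no logarithmic gap, and the boundary cases are included.

For instance, let the nuisance functions be Lipschitz in five covariates, and let $n=o(N^{4/5})$. No estimator based on the rejective sample is uniformly root-$n$ consistent. An index on two covariates restores the central limit theorem, and an index on one does not. Alternatively, a partition of the covariate space into $K$ cubes restores it if $K/n^{1/4}\to\infty$, and no partition into $O(n^{1/4})$ sets of any shape does.

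Several ingredients are borrowed. Taking repeated observations at equal or nearby covariate values is familiar from nested simulation \cite{Sun} and multi-observation regression \cite{Frongillo}, where the covariates are fully visible. We insert independent fits in a Taylor expansion, as in \cite{KL}; see also \cite{R08,NR}. The telescoping sum over resolutions is the multilevel Monte Carlo idea \cite{Giles}. The lower bound combines perturbations like those of \cite{R09} with Poissonization and moment matching, as in \cite{WY}. That a rough covariate density can slow down estimation is known for related parameters \cite{HL}. Our contributions are a design that works with a coarse summary and the matching impossibility theorem.

\paragraph{Organization.} Section~\ref{sec:main} describes the procedure and states the main theorem. Section~\ref{sec:ex} applies it to the two variable importance measures of \cite{BCJ}. Section~\ref{sec:opt} shows that \eqref{eq:cond} is necessary. All proofs are in the appendix.

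\section{Targeted learning with an estimated second-order term}\label{sec:main}

We write $Pf\equiv\int f\,dP$, and $\Phi$ for the standard Gaussian distribution function. Limits are taken as $N\to\infty$, with $n\to\infty$ and $n/N\to0$. The law $P_0$ and the summary may depend on $N$, while the constants in the assumptions do not. Our conclusions are therefore uniform in $P_0$.

A record $O$ takes values in a standard Borel space. It includes its summary $V$ and a covariate $W\in[0,1)^d$. A {\em cell of level $l$} is a dyadic cube of side $2^{-l}$ in $[0,1)^d$. Given known functions $S_k(O)\in\{0,1\}$ and $T_k(O)\in[0,1]$, the nuisance parameter $\theta_P$ has coordinates
\[
\theta_{P,k}(w)\equiv E_P[T_k\mid S_k=1,W=w],\qquad 1\le k\le q.
\]
Let $F(o,x)$ be a known measurable function, infinitely differentiable in $x\in\mathbb R^q$. We assume that $F$ and each of its derivatives are bounded. Set $F_\theta(o)\equiv F(o,\theta(w))$, $\theta_0\equiv\theta_{P_0}$, and
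\[
\Psi(P)\equiv PF_{\theta_P},\qquad D(P)\equiv F_{\theta_P}-\Psi(P),\qquad \R(\theta)\equiv\psi_0-P_0F_\theta .
\]
Here $D(P)$ is the influence curve, and $\R(\theta_P)=\psi_0-\Psi(P)-P_0D(P)$ is the second-order term of \cite{BCJ}.

\subsection{Survey sampling and construction of the estimator}

\paragraph{What the summary reveals.} For a fixed $d_2\in[0,d]$ and $K=K(N)\in[1,\infty]$, let
\[
H_l\equiv\max\bigl(2^{ld_2},\,2^{ld}/K\bigr).
\]
We say that the summary is {\em at least of type $(d_2,K)$} if, for a constant $\Lambda'$ and every $l$, one knows
\begin{itemize}
\item a partition of $[0,1)^d$ into {\em clusters of level $l$}, each a union of at most $\Lambda'H_l$ cells of level $l$;
\item a rule that turns $V$ into a list of at most $\Lambda'$ of these clusters, one of which almost surely contains $W$.
\end{itemize}
Every summary is at least of type $(d,1)$. A summary that gives $d_1$ covariates with precision $\gamma$ is at least of type $(d-d_1,\gamma^{-d_1})$. Lemma~\ref{lem:types} also covers nonlinear scores and noisy proxies.

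The construction uses positive constants $t,s_1,\dots,s_q,\kappa$, whose roles are specified in Section~\ref{sec:thm}. Define
\[
\rho_N\equiv N^{-t/d}+(nK)^{-t/d}+n^{-t/d_2},
\]
the last term being zero if $d_2=0$. Condition \eqref{eq:cond} is equivalent to $\sqrt n\rho_N\to0$.

We split the indices $1,\dots,N$ deterministically into three sets: a {\em pilot} of size $o(n)$, which is read entirely; a {\em reserve} of size $o(N)$, specified below; and the remaining {\em frame}.

\paragraph{Rejective sampling and targeting.} Let $h$ be a function of $V$, bounded away from $0$ and $\infty$ uniformly in $N$. For $i$ in the frame, set $p_i\equiv nh(V_i)/\sum_jh(V_j)$, the sum running over the frame. Draw $(\eta_i)$ as independent Bernoulli$(p_i)$ variables conditioned on $\sum_i\eta_i=n$. We use the normalized Horvitz--Thompson measure
\[
\Pn f\equiv\frac{\sum_i\eta_if(O_i)/h(V_i)}{\sum_i\eta_i/h(V_i)} .
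\]

Let $s_*\equiv\min_ks_k$ and fix an integer $J\ge\max(1/\kappa,t/s_*)$. From the pilot, build an initial estimator $\theta_n^0$ and a fluctuation $\{\theta_n^\epsilon:|\epsilon|\le1\}$ of it. We require the derivatives of $\epsilon\mapsto\theta_n^\epsilon(w)$ up to order $J+1$ to be bounded by a constant. The targeting step selects $\epsilon_n$ using the rejective sample. Set
\[
\theta_n^*\equiv\theta_n^{\epsilon_n},\qquad\psi_n^*\equiv\Pn F_{\theta_n^*}.
\]
In Section~\ref{sec:ex}, $\epsilon_n$ solves the score equation and $\psi_n^*$ is a substitution estimator. The choice $\epsilon_n=0$, which gives the one-step estimator, is also allowed.

\paragraph{Multilevel cluster sampling.} Let $\omega\equiv\lceil\log\min\{n,1/(\sqrt n\rho_N)\}\rceil$, which tends to infinity under \eqref{eq:cond}. Let $L$ be the smallest integer with $2^{Lt}\ge\omega\sqrt n$, and $l_0\equiv\lfloor Lt/(t+d)\rfloor$. For $l_0\le l\le L$ define
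\[
u_l\equiv\omega(L-l+1)^2,\quad M_l\equiv\max\bigl(\lceil n/u_l\rceil,\,u_l^42^{ld}\bigr),\quad
\pi_l\equiv\frac{\lceil n/u_l\rceil}{M_l},\quad m_l\equiv\Bigl\lfloor\frac{M_l2^{-ld}}{u_l}\Bigr\rfloor .
\]
The reserve consists of disjoint batches. {\em Stage $l$} has $2Jq$ training batches and one evaluation batch, each of $M_l$ records.

At stage $l$, select each cluster of level $l-1$ with probability $\pi_l$, independently of everything else. Read those records of the stage whose list includes a selected cluster. Let $\chi_l(w)$ be the indicator that the cluster of $w$ is selected. Every record of the stage with $\chi_l(W)=1$ is then read. The whole design is determined before any record is opened.

\paragraph{The corrected estimator.} Let $\nu$ be the dimension of the space of polynomials in $d$ variables of degree less than $\max_ks_k$. Fix disjoint cubes $I_1,\dots,I_\nu\subset(0,1)^d$ such that interpolation in this space at any $(z_1,\dots,z_\nu)\in\prod_aI_a$ is uniquely solvable, with Lagrange polynomials uniformly bounded on $[0,1]^d$. Small neighborhoods of any unisolvent set will do, by continuity. For a cell $C$, let $I_a(C)$ be the image of $I_a$ under the homothety from $[0,1)^d$ onto $C$.

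A training batch of stage $l$ yields a {\em fit of coordinate $k$ at level $j$} as follows. In each cell $C$ of level $j$, and for each $a$, take the first $m_l$ records with $S_k=1$ and $W\in I_a(C)$. If there are too few for some $a$, the fit is undefined on $C$. Otherwise, for each $i\le m_l$, interpolate the values of $T_k$ at the $i$th records of the $\nu$ cubes. The fit on $C$ is the average of these $m_l$ polynomials.

Using each training batch once, form $J$ fits of the whole vector $\theta_0$ at level $l$, and $J$ more at level $l-1$. Denote these two $J$-tuples by $X_l^+$ and $X_l^-$. Let $\iota_l(w)$ be the indicator that they are all defined at $w$. For a function $\theta$, set
\begin{align*}
G(o;x_1,\dots,x_J)&\equiv\sum_{r=1}^J\frac1{r!}\nabla^rF(o,\theta(w))\bigl[x_1-\theta(w),\dots,x_r-\theta(w)\bigr],\\
Z_l(o)&\equiv\iota_l(w)\bigl\{G(o;X_l^+(w))-\1\{l>l_0\}\,G(o;X_l^-(w))\bigr\},\\
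\widehat\R(\theta)&\equiv\sum_{l=l_0}^L\frac1{\pi_lM_l}\sum_i\chi_l(W_i)Z_l(O_i).
\end{align*}
Derivatives are taken in $x$, and the inner sum runs over the evaluation batch of stage $l$. The fits on a cluster involve only records in that cluster, so $\widehat\R$ can be computed from the records that were read. Our estimator and its variance estimator are
\[
\widetilde\psi_n\equiv\psi_n^*+\widehat\R(\theta_n^*),\qquad
\Sigma_n\equiv\Pn h\times\Pn\bigl[(F_{\theta_n^*}-\widetilde\psi_n)^2/h\bigr].
\]

\subsection{Main theorem}\label{sec:thm}

Let $\mathcal H(s,\Lambda)$ be the H\"older ball of functions on $[0,1)^d$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $\Lambda$, those of the highest order being $(s+1-\lceil s\rceil)$-H\"older with constant $\Lambda$. Let $\bar F(w,x)\equiv E_{P_0}[F(O,x)\mid W=w]$. We make the following assumptions, for a constant $\Lambda$.

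\begin{description}
\item[B1 (regularity)] $W$ has a density with values in $[1/\Lambda,\Lambda]$. For every $k$, $P_0(S_k=1\mid W)\ge1/\Lambda$ and $\theta_{0,k}\in\mathcal H(s_k,\Lambda)$.
\item[B2 (orthogonality)] For almost every $w$, $\nabla\bar F(w,\theta_0(w))=0$ and, whenever $|x-\theta_0(w)|\le1/\Lambda$,
\[
|\bar F(w,x)-\bar F(w,\theta_0(w))|\le\Lambda\max_k|x_k-\theta_{0,k}(w)|^{t/s_k}.
\]
\item[B3 (summary)] The summary is at least of type $(d_2,K)$, and \eqref{eq:cond} holds.
\item[B4 (initial rate)] $\|\theta_n^0-\theta_0\|_\infty+|\epsilon_n|=O_P(n^{-\kappa})$, where $\kappa>0$ may be arbitrarily small.
\end{description}

\begin{theorem}\label{thm:main}
Under {\bf B1}--{\bf B4}, the procedure reads $n+o_P(n)$ records and
\begin{equation}\label{eq:lin}
\widetilde\psi_n-\psi_0=\Pn D(P_0)+o_P(n^{-1/2}).
\end{equation}
Moreover $\Sigma_n=\sigma_0^2+o_P(1)$, where $\sigma_0^2\equiv P_0h\times P_0[D(P_0)^2/h]$. If $\liminf\sigma_0>0$, then $\sqrt n(\widetilde\psi_n-\psi_0)/\sigma_0$ converges in law to the standard Gaussian distribution, and for every $z>0$ the interval
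\[
\Bigl[\widetilde\psi_n\pm z\sqrt{\Sigma_n/n}\Bigr]
\]
contains $\psi_0$ with probability tending to $2\Phi(z)-1$.
\end{theorem}

\paragraph{Comments.} When $P_0h=1$, $\sigma_0^2$ is the variance $P_0f_1^2h^{-1}$ of \cite{BCJ} at $f_1=D(P_0)$. Their discussion of the optimal $h$ therefore still applies, within our bounds on $h$.

We assume no entropy bound, no conservative variance estimator, and no $o_P(n^{-1/2})$ bound on $\R(\theta_n^*)$. Assumption {\bf B2} concerns the parameter and involves no estimator. Its second part follows from the first with $t=2s_*$, after enlarging $\Lambda$, and a larger $t$ may be available for doubly robust parameters. Under {\bf B1}, a histogram with $\epsilon_n=0$ always satisfies {\bf B4}; see Appendix~\ref{app:ex}.

The design matters for the following reason. Refining the fits from level $l-1$ to level $l$ changes the bias by $O(2^{-lt})$. Measuring this change in one cluster costs roughly $H_l$ readings. With $n/H_l$ clusters, the variance between clusters is then about $H_l2^{-2lt}/n$. Condition \eqref{eq:cond} makes this negligible, and it ensures that the finest cells contain enough records. With an uninformative summary, \eqref{eq:cond} reduces to the condition $t>d/2$ of \cite{Liu}.

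Theorem~1 of \cite{BCJ} is stated for an abstract functional under high-level assumptions. Ours is restricted to the class above, and by \eqref{eq:lin} to smooth functions of finitely many of its members. The tuning uses lower bounds on the smoothness. It is chosen to keep the proof simple, and we make no claim about small samples.

\section{Two examples}\label{sec:ex}

In both examples a record consists of $(W,A,Y)$ and its summary, with $Y\in[0,1]$. Write $Q(a,w)\equiv E_P[Y\mid A=a,W=w]$. Fix $\alpha,\beta>0$, $\Lambda>1$ and $c\in(0,1/2)$, and set $t\equiv\alpha+\beta$. All laws considered have a density of $W$ with values in $[1/\Lambda,\Lambda]$.

The functions $F$ below are multiplied by a smooth cutoff in $x$, equal to one near the possible values of $\theta_P$. The initial estimators are the histograms of Appendix~\ref{app:ex}.

\subsection{Variable importance measure of a binary exposure}

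Let $A\in\{0,1\}$, $g(w)\equiv P(A=1\mid W=w)$ and $\Psi^b(P)\equiv E_P[Q(1,W)-Q(0,W)]$. Take $\theta_P\equiv(g,Q(1,\cdot),Q(0,\cdot))$ and
\[
F(o,x)\equiv x_2-x_3+\frac{a(y-x_2)}{x_1}-\frac{(1-a)(y-x_3)}{1-x_1}.
\]
Then
\begin{equation}\label{eq:bin}
\bar F(w,x)-\bar F(w,\theta_0(w))=(x_1-g(w))\Bigl\{\frac{x_2-Q(1,w)}{x_1}+\frac{x_3-Q(0,w)}{1-x_1}\Bigr\}.
\end{equation}
The model $\M^b$ requires that $g\in\mathcal H(\alpha,\Lambda)$, that $Q(0,\cdot),Q(1,\cdot)\in\mathcal H(\beta,\Lambda)$, that these three functions take values in $[c,1-c]$, and that $PD(P)^2\ge c$.

As in \cite{BCJ}, only $Q$ is fluctuated:
\begin{equation}\label{eq:fluct}
\logit Q_n^\epsilon=\logit Q_n^0+\epsilon\,C_n,
\end{equation}
with $C_n(a,w)\equiv a/g_n^0(w)-(1-a)/(1-g_n^0(w))$. We let $\epsilon_n$ minimize the logistic risk under $\Pn$ over $[-1,1]$. With probability tending to one, $\psi_n^*=\Pn[Q_n^*(1,W)-Q_n^*(0,W)]$.

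\subsection{Variable importance measure of a continuous exposure}

Let $A\in[0,1]$, $g(w)\equiv P(A=0\mid W=w)$, $\mu(w)\equiv E_P[A\mid W=w]$ and
\[
\Psi^c(P)\equiv E_P[A(Y-Q(0,W))]/E_P[A^2].
\]
The numerator belongs to our class, with $\theta_P\equiv(g,\mu,Q(0,\cdot))$ and $F(o,x)\equiv(a-\1\{a=0\}x_2/x_1)(y-x_3)$. Here
\begin{equation}\label{eq:cont}
\bar F(w,x)-\bar F(w,\theta_0(w))=(x_3-Q(0,w))\bigl(g(w)x_2/x_1-\mu(w)\bigr).
\end{equation}
The influence curve of $\Psi^c$ is $D^c(P)\equiv(F_{\theta_P}-\Psi^c(P)A^2)/PA^2$. The model $\M^c$ requires that $g,\mu\in\mathcal H(\alpha,\Lambda)$, that $Q(0,\cdot)\in\mathcal H(\beta,\Lambda)$, that $g$ and $Q(0,\cdot)$ take values in $[c,1-c]$, and that $PA^2\ge c$ and $PD^c(P)^2\ge c$.

We target $Q(0,\cdot)$ through \eqref{eq:fluct} on the records with $A=0$, now with $C_n\equiv\1\{a=0\}\mu_n^0/g_n^0$. Finally we set
\[
\widetilde\psi_n^c\equiv\frac{\widetilde\psi_n}{\Pn A^2},\qquad
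\Sigma_n^c\equiv\frac{\Pn h\times\Pn[(F_{\theta_n^*}-\widetilde\psi_n^cA^2)^2/h]}{(\Pn A^2)^2}.
\]

\subsection{Tailoring the main theorem to the two examples}

\begin{corollary}\label{cor}
Assume {\bf B3} with $t=\alpha+\beta$. Along every sequence of laws in $\M^b$, the central limit theorem and the coverage statement of Theorem~\ref{thm:main} hold for $\Psi^b$. Along every sequence in $\M^c$, they hold for $\Psi^c$, with $(\widetilde\psi_n^c,\Sigma_n^c,D^c)$ in place of $(\widetilde\psi_n,\Sigma_n,D)$.
\end{corollary}

\section{Optimality}\label{sec:opt}

In this section $V$ is drawn from $W$ by a known Markov kernel, independently of $(A,Y)$ given $W$. This includes every function of $W$. We say that the summary is {\em at most of type $(d_2,K)$} if the following holds for a constant $\Lambda'$ when $W$ is uniform: for every $l\ge2$, at least $2^{ld}/\Lambda'$ cells $C$ of level $l$ satisfy
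\begin{equation}\label{eq:hidden}
P(W\in C\mid V)\le\Lambda'/H_l\quad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem:types}
Let $1\le d_1\le d$, $\gamma=\gamma(N)\in[0,1]$, and let $v:\mathbb R^d\to\mathbb R^{d_1}$ be a fixed known map.
\begin{enumerate}
\item[(i)] Suppose that $v$ is Lipschitz, that $v(W)$ has a bounded density for uniform $W$, and that $V$ differs from $v(W)$ by at most $\gamma$ in each coordinate. Then the summary is at least of type $(d-d_1,\gamma^{-d_1})$.
\item[(ii)] Suppose that $v$ is linear and onto. Let $V$ be $v(W)$ rounded to the grid of mesh $\gamma$, or $v(W)$ plus an independent uniform error on $[0,\gamma]^{d_1}$, with $V=v(W)$ if $\gamma=0$. Then the summary is both at least and at most of type $(d-d_1,\gamma^{-d_1})$.
\item[(iii)] Every summary taking at most $K$ values is at most of type $(0,K)$.
\end{enumerate}
\end{lemma}

A {\em strategy} sees $V_1,\dots,V_N$, reads at most a fixed multiple of $n$ records, and returns an estimate $\widehat\psi$. It may choose each record at random, in view of everything seen so far. Call it {\em root-$n$ normal} over $\M$ if there are a constant $\bar\sigma$ and numbers $0<\sigma_N(P)\le\bar\sigma$ such that $\sqrt n(\widehat\psi-\Psi(P_N))/\sigma_N(P_N)$ is asymptotically standard Gaussian for every sequence $P_N\in\M$. The procedures of Corollary~\ref{cor}, stopped after $2n$ readings, are root-$n$ normal.

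\begin{theorem}\label{thm:lower}
Let $(\Psi,\M)$ be $(\Psi^b,\M^b)$ or $(\Psi^c,\M^c)$, and let the summary be at most of type $(d_2,K)$.
\begin{enumerate}
\item[(i)] If \eqref{eq:cond} fails, then no strategy is root-$n$ normal over $\M$.
\item[(ii)] If $\sqrt n\rho_N\to\infty$, then for every strategy and every $x>0$,
\[
\liminf_N\ \sup_{P\in\M}P\bigl(\sqrt n\,|\widehat\psi-\Psi(P)|\ge x\bigr)\ge1/2.
\]
\item[(iii)] For estimators that use only the summaries and the rejective sample, (i) and (ii) hold with $(d_2,K)=(d,1)$, whatever the kernel.
\end{enumerate}
\end{theorem}

Thus, for the summaries of Lemma~\ref{lem:types}(ii), a root-$n$ normal strategy exists if and only if \eqref{eq:cond} holds. By Lemma~\ref{lem:types}(iii), any index of the covariates with $K$ values needs $K/n^{d/(2t)-1}\to\infty$, and a regular grid needs no more. By Theorem~\ref{thm:lower}(iii), the additional records cannot be dispensed with when $2t\le d$.

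\appendix

\section{Proof of Theorem~\ref{thm:main}}

We write $a\lesssim b$ if $a\le Cb$ for large $N$, with $C$ depending only on the fixed quantities in the assumptions. Such positive constants are also denoted by $c_1,c_2$. We rely on two results, proved at the end of this appendix.

\begin{theorem}\label{thm:rem}
Under {\bf B1}--{\bf B3}, the reserve has size $o(N)$, and the expected number of its records that are read is $O(n/\omega)$. For every constant $C_1$, uniformly over deterministic measurable $\theta$ with $\|\theta-\theta_0\|_\infty\le C_1n^{-\kappa}$,
\[
E|\widehat\R(\theta)-\R(\theta)|=o(n^{-1/2}).
\]
\end{theorem}

\begin{lemma}\label{lem:iid}
Let $N'\sim N$ be the size of the frame and $p^\circ\equiv nh/(N'P_0h)$. Define a law $\mathbb Q$ of $(O_i,\eta_i)_i$ on the frame as follows. The selected set is uniform among sets of size $n$. Given this set, the records are independent, with law $hP_0/P_0h$ if selected and $(1-p^\circ)P_0/(1-n/N')$ otherwise. Then the total variation distance between $\mathbb Q$ and the true law tends to zero, uniformly in $P_0$.
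\end{lemma}

The count of records in Theorem~\ref{thm:main} follows from Theorem~\ref{thm:rem}. The pilot, the frame and the reserve are independent. By Lemma~\ref{lem:iid}, we may therefore assume that the rejective sample is i.i.d.\ with law $hP_0/P_0h$.

For a bounded $f$, the variable $(f-P_0f)/h$ is centered under this law, with variance $P_0[(f-P_0f)^2/h]/P_0h$. Also, $1/h$ has mean $1/P_0h$. Consequently, for bounded $f$ depending only on the pilot,
\begin{equation}\label{eq:fixed}
\sqrt n(\Pn-P_0)f=\bigl(1+o_P(1)\bigr)\frac{P_0h}{\sqrt n}\sum_i\eta_i\frac{f(O_i)-P_0f}{h(V_i)}=O_P(\|f\|_\infty).
\end{equation}

By the definitions,
\[
\widetilde\psi_n-\psi_0=(\Pn-P_0)F_{\theta_n^*}+\bigl(\widehat\R(\theta_n^*)-\R(\theta_n^*)\bigr).
\]
The function $\theta_n^*$ is independent of the reserve and of the selected clusters, and $\|\theta_n^*-\theta_0\|_\infty=O_P(n^{-\kappa})$. Conditioning on it and applying Theorem~\ref{thm:rem} shows that the second term is $o_P(n^{-1/2})$.

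For the first term, Taylor's formula in $\epsilon$ gives
\[
F_{\theta_n^*}=F_{\theta_0}+(F_{\theta_n^0}-F_{\theta_0})+\sum_{r=1}^J\epsilon_n^rf_r+O(|\epsilon_n|^{J+1})
\]
uniformly, where the $f_r$ are bounded and depend only on the pilot. The last term is $o_P(n^{-1/2})$ because $J\kappa\ge1$. Applying \eqref{eq:fixed} to $F_{\theta_n^0}-F_{\theta_0}$ and to each $f_r$ proves \eqref{eq:lin}.

The central limit theorem follows from \eqref{eq:fixed} with $f=D(P_0)$ and Lindeberg's theorem for bounded variables. Finally, $\|F_{\theta_n^*}-\widetilde\psi_n-D(P_0)\|_\infty=o_P(1)$. Hence \eqref{eq:fixed}, applied to $h$ and to $D(P_0)^2/h$, gives $\Sigma_n=\sigma_0^2+o_P(1)$. Slutsky's lemma yields the coverage. \qed

\subsection*{Proof of Theorem~\ref{thm:rem}}

{\em Step 1: the tuning.} Both $l_0$ and $L-l_0$ are of order $\log n$. Therefore
\begin{equation}\label{eq:tune1}
u_l\lesssim\log^3n,\qquad u_{l_0}\gtrsim\log^2n,\qquad 2^{-l_0}\lesssim n^{-c_1},\qquad\sum_lu_l^{-1}\le2/\omega,\qquad m_l\ge u_l^3 .
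\end{equation}
Since $2^{l_0d}\le2^{Lt}\lesssim\omega\sqrt n$, we have $\pi_{l_0}=1$ for large $N$. Next, $2^{Ld}\lesssim(\omega\sqrt n\rho_N)^{d/t}\min(N,nK)$, and $\omega^k\sqrt n\rho_N\to0$ for every fixed $k$. Hence, for every fixed $k\ge0$,
\begin{equation}\label{eq:tune2}
\sum_lu_l^k2^{ld}\lesssim\omega^k2^{Ld}=o\bigl(\min(N,nK)\bigr).
\end{equation}
It follows that $\sum_lM_l=o(N)$. A record of stage $l$ is read with probability at most $\Lambda'\pi_l$. The expected number of readings is thus $\lesssim\sum_l\lceil n/u_l\rceil\lesssim n/\omega$.

{\em Step 2: the fits.} Fix a stage $l$. In a batch used for coordinate $k$ at level $j\in\{l-1,l\}$, give a record the label $(C,a)$ if $S_k=1$ and $W\in I_a(C)$, and an empty label if there is no such pair. Let $\mathcal G$ be generated by all the labels of the stage.

Given $\mathcal G$, the training records are independent, and one labelled $(C,a)$ has law $P_0(\cdot\mid S_k=1,W\in I_a(C))$. So, given $\mathcal G$, fits from different batches or on disjoint cells are independent. Where it is defined, a fit is an average of $m_l$ bounded i.i.d.\ polynomials. Their mean $\bar\theta_{j,k}$ depends neither on $\mathcal G$ nor on the stage.

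Given the interpolation nodes, the mean of such a polynomial interpolates $\theta_{0,k}$. Interpolation reproduces the Taylor polynomial of $\theta_{0,k}$ and has bounded Lagrange polynomials. Thus, for a vector fit $X$ at level $j$ that is defined at $w$,
\begin{equation}\label{eq:fits}
\|\bar\theta_{j,k}-\theta_{0,k}\|_\infty\lesssim2^{-js_k},\qquad
E\bigl[|X(w)-\bar\theta_j(w)|^{2r}\bigm|\mathcal G\bigr]\lesssim m_l^{-r}\quad(r=1,2).
\end{equation}
By {\bf B1}, the number of records in a batch with a given label $(C,a)$ is binomial with mean $\gtrsim M_l2^{-ld}\ge u_lm_l$. Since $u_l\ge\omega\to\infty$, Chernoff's bound gives
\begin{equation}\label{eq:fail}
\sup_wP(\iota_l(w)=0)\lesssim e^{-c_2u_l}.
\end{equation}

{\em Step 3: the bias.} Let $\bar G(w;\cdot)$ be defined like $G$, with $\bar F$ in place of $F$. It is the conditional mean of $G(O;\cdot)$ given $W=w$. Set
\[
R_j(w)\equiv\bar G\bigl(w;\bar\theta_j(w),\dots,\bar\theta_j(w)\bigr),\qquad
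R_\infty(w)\equiv\bar F(w,\theta_0(w))-\bar F(w,\theta(w)),
\]
so that $P_0R_\infty=\R(\theta)$. By Taylor's formula,
\[
R_j(w)=\bar F(w,\bar\theta_j(w))-\bar F(w,\theta(w))+O\bigl(|\bar\theta_j(w)-\theta(w)|^{J+1}\bigr).
\]
With {\bf B2}, \eqref{eq:fits} and the choice of $J$, this gives, almost everywhere and for $l_0\le j\le L$,
\[
|R_j-R_\infty|\lesssim2^{-jt}+2^{-js_*(J+1)}+n^{-\kappa(J+1)}\lesssim2^{-jt}.
\]
Let $\phi_{l_0}\equiv R_{l_0}$, which is bounded. For $l>l_0$ let $\phi_l\equiv R_l-R_{l-1}$, so that $|\phi_l|\lesssim2^{-lt}$. The $\phi_l$ sum to $R_L$. By \eqref{eq:fail} and \eqref{eq:tune1},
\begin{equation}\label{eq:bias}
E\Bigl|\sum_lP_0(\iota_l\phi_l)-\R(\theta)\Bigr|\lesssim e^{-c_2u_{l_0}}+2^{-Lt}\Bigl(1+\sum_{j\ge0}2^{jt}e^{-c_2\omega(j+1)^2}\Bigr)=o(n^{-1/2}).
\end{equation}

{\em Step 4: the variance of one stage.} Let $U_{l,1}$ be the $l$th term of $\widehat\R(\theta)$, and
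\[
U_{l,2}\equiv\pi_l^{-1}P_0(\chi_lZ_l),\qquad U_{l,3}\equiv\pi_l^{-1}P_0(\chi_l\iota_l\phi_l),\qquad U_{l,4}\equiv P_0(\iota_l\phi_l).
\]
These are successive conditional expectations of $U_{l,1}$: given the training batches and $\chi_l$, then given $(\mathcal G,\chi_l)$, then given $\mathcal G$. For $U_{l,3}$, this uses that $\bar G$ is affine in each of its $J$ arguments and that the fits are conditionally independent. The three increments are therefore centered and orthogonal. Put $\delta\equiv n^{-\kappa}+2^{-l_0s_*}$.

For the first increment, $|G(o;x)|\lesssim|x_1-\theta(w)|$ when $x$ is bounded. The evaluation records are i.i.d., so
\begin{equation}\label{eq:v1}
E(U_{l,1}-U_{l,2})^2\le\frac{EP_0Z_l^2}{\pi_lM_l}\lesssim\frac{u_l}n\bigl(\delta^2+m_l^{-1}\bigr).
\end{equation}

For the second, {\bf B2} gives $|\nabla\bar F(w,\theta(w))|\lesssim\delta$. The gradient of $\bar G(w;\cdot)$ at a bounded $x$ is hence $O(\delta+\sum_r|x_r-\theta(w)|)$. For a $J$-tuple $X$ of fits at level $j$, write $\Xi\equiv\sum_r|X_r(w)-\bar\theta_j(w)|$. Then
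\[
|\bar G(w;X(w))-R_j(w)|\lesssim\Xi(\delta+\Xi).
\]
By \eqref{eq:fits}, the conditional second moment of this quantity is $\lesssim m_l^{-1}(\delta^2+m_l^{-1})$. Given $(\mathcal G,\chi_l)$, the cells $C$ of level $l-1$ make independent centered contributions to $U_{l,2}-U_{l,3}$. The Cauchy--Schwarz inequality within each cell yields
\begin{equation}\label{eq:v2}
E(U_{l,2}-U_{l,3})^2\lesssim\frac{\delta^2+m_l^{-1}}{\pi_lm_l}\sum_CP_0(W\in C)^2\lesssim\frac{u_l^2}n\bigl(\delta^2+m_l^{-1}\bigr).
\end{equation}
The last step uses $\sum_CP_0(W\in C)^2\lesssim2^{-ld}$ and $M_l2^{-ld}\le2u_lm_l$.

The third increment vanishes if $\pi_l=1$. Otherwise $l>l_0$ and $1<\pi_l^{-1}\le u_l^52^{ld}/n$. The clusters are selected independently, and each has $P_0$-mass $\lesssim H_l2^{-ld}$. Thus
\begin{equation}\label{eq:v3}
E(U_{l,3}-U_{l,4})^2\lesssim\1\{\pi_l<1\}\,\pi_l^{-1}H_l2^{-ld}2^{-2lt}\le\1\{\pi_l<1\}\,\frac{u_l^5}n\Bigl(2^{-l(2t-d_2)}+\frac{2^{l(d-2t)}}K\Bigr).
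\end{equation}

{\em Step 5: concluding.} By \eqref{eq:tune1}, $\delta$ is at most of the order of a negative power of $n$. The bounds \eqref{eq:v1} and \eqref{eq:v2} therefore sum over $l$ to $O(n^{-1}\sum_l(u_l^2\delta^2+u_l^{-1}))=o(1/n)$.

The first term in \eqref{eq:v3} also sums to $o(1/n)$, by \eqref{eq:tune1} and because $2t>d_2$. For the second term we show that
\[
\sum_l\1\{\pi_l<1\}\,u_l^5\,2^{l(d-2t)}/K\to0 .
\]
If $2t<d$, this sum is $\lesssim\omega^52^{L(d-2t)}/K\le\omega^52^{Ld}/(nK)$. If $2t\ge d$, bound the indicator by $u_l^52^{ld}/n$, so that the sum is at most $\sum_lu_l^{10}2^{ld}/(nK)$. Both bounds tend to zero by \eqref{eq:tune2}.

The stages are independent, so $E(\sum_l(U_{l,1}-U_{l,4}))^2=o(1/n)$. Together with \eqref{eq:bias}, this proves the theorem. \qed

\subsection*{Proof of Lemma~\ref{lem:iid}}

We use H\'ajek's local limit theorem \cite[Lemma~3.1]{Hajek}: if a sum of independent Bernoulli variables has integer mean $n$ and variance $s^2\to\infty$, then it equals $n$ with probability $(1+o(1))(2\pi s^2)^{-1/2}$.

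Write $p_i^\circ\equiv p^\circ(V_i)$. The law $\mathbb Q$ is that of i.i.d.\ pairs $(O_i,\eta_i)$, with $\eta_i$ Bernoulli$(p_i^\circ)$ given $O_i$, conditioned on $\sum_i\eta_i=n$. The density of the true law with respect to $\mathbb Q$ is therefore
\[
\frac{b^\circ}{b(V)}\prod_i\Bigl(\frac{p_i}{p_i^\circ}\Bigr)^{\eta_i}\Bigl(\frac{1-p_i}{1-p_i^\circ}\Bigr)^{1-\eta_i}.
\]
Here $b^\circ$ and $b(V)$ are the probabilities that $N'$ independent Bernoulli variables sum to $n$, with parameters $n/N'$ and $(p_i)$ respectively. Since $\sum_ip_i=n$ and $\max_ip_i\lesssim n/N$, their ratio tends to one uniformly.

Write $p_i=(1+z)p_i^\circ$, where $1+z=n/\sum_ip_i^\circ$. Under $\mathbb Q$ and given the selected set, both
\[
\sum_ip_i^\circ\qquad\text{and}\qquad\Upsilon\equiv\sum_i(1-\eta_i)\frac{p_i^\circ}{1-p_i^\circ}
\]
have mean $n$ and variance $O(n^2/N)$. Hence $z=O_P(N^{-1/2})$, and the logarithm of the product is $z(n-\Upsilon)+O(nz^2)=O_P(n/N)$. The density thus tends to one in $\mathbb Q$-probability, which implies convergence in total variation. \qed

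\section{Tailoring the main theorem: proof of Corollary~\ref{cor}}\label{app:ex}

We first construct the initial estimator, using only {\bf B1}. Take a pilot of size $\lceil\sqrt n\rceil$ and a level $j$ with $2^{jd}$ of order $n^{1/4}$. On each cell, estimate $\theta_{0,k}$ by the average of $T_k$ over the records with $S_k=1$, or by $1/2$ if there are none. With probability tending to one, every cell has $\gtrsim n^{1/4}$ such records. Hoeffding's inequality and a union bound give a uniform error
\[
O_P\bigl(n^{-1/8}\sqrt{\log n}+n^{-\min(s_*,1)/(4d)}\bigr).
\]
We may thus take $\kappa\equiv\min(s_*,1)/(9d)$. In the examples, the estimates of $g$ and $Q$ are clipped to $[c,1-c]$. This does not increase the error, and it ensures that \eqref{eq:fluct} has bounded derivatives.

Assumption {\bf B1} holds in both models after enlarging the constant. Each of \eqref{eq:bin} and \eqref{eq:cont} is a product of two factors vanishing at $\theta_0(w)$. With $r\equiv\max_k|x_k-\theta_{0,k}(w)|^{1/s_k}$, one factor is $O(r^\alpha)$ and the other is $O(r^\beta)$. This gives {\bf B2} with $t=\alpha+\beta$.

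For {\bf B4}, consider the score $s(\epsilon)\equiv\Pn[C_n(Y-Q_n^\epsilon)]$. By \eqref{eq:fixed}, $s(0)=O_P(n^{-\kappa})$. On $[-1,1]$,
\[
-s'(\epsilon)=\Pn[C_n^2Q_n^\epsilon(1-Q_n^\epsilon)]\gtrsim\Pn C_n^2 .
\]
The right-hand side is at least $1$ in the binary case. In the continuous case it is at least $cP_0\mu^2+o_P(1)\ge c^3+o_P(1)$, because $P_0\mu\ge P_0A^2\ge c$. So $s(\epsilon_n)=0$ with probability tending to one, and $\epsilon_n=O_P(n^{-\kappa})$.

Theorem~\ref{thm:main} now settles the binary case. In the continuous case, \eqref{eq:lin} gives
\[
(\Pn A^2)\bigl(\widetilde\psi_n^c-\Psi^c(P_0)\bigr)=(P_0A^2)\,\Pn D^c(P_0)+o_P(n^{-1/2}).
\]
Since $\Pn A^2/P_0A^2\to1$ in probability, the last paragraph of the proof of Theorem~\ref{thm:main} applies with $D^c$. \qed

\section{Proofs for Section~\ref{sec:opt}}

Theorem~\ref{thm:lower} rests on the following testing bound.

\begin{proposition}\label{prop}
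Fix a strategy in the setting of Theorem~\ref{thm:lower}. There is a constant $C_0$ with the following property. For every small enough $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every sequence $0<\Delta\le c_\varepsilon\rho_N$,
\begin{equation}\label{eq:test}
\inf_{P\in\M:\,\Psi(P)\ge\Delta}P(\widehat\psi>0)-\sup_{P\in\M:\,\Psi(P)\le-\Delta}P(\widehat\psi>0)\le C_0\,\varepsilon\sqrt n\,\Delta+o(1).
\end{equation}
For the estimators of Theorem~\ref{thm:lower}(iii), the same holds with $n^{-t/d}$ in place of $\rho_N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If \eqref{eq:cond} fails, then $\sqrt n\rho_N\ge c'>0$ along a subsequence. Take $x\equiv\min(1,c_\varepsilon c')$ and $\Delta\equiv x/\sqrt n$ along it. For a root-$n$ normal strategy, \eqref{eq:test} gives $2\Phi(x/\bar\sigma)-1\le C_0\varepsilon x$. By concavity, the left-hand side is at least $x(2\Phi(1/\bar\sigma)-1)$. This is a contradiction for small $\varepsilon$, which proves (i).

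If $\sqrt n\rho_N\to\infty$, then $\Delta\equiv x/\sqrt n$ is eventually admissible for all $x$ and $\varepsilon$. The supremum $r_N$ in (ii) then satisfies $1-2r_N\le C_0\varepsilon x+o(1)$, and letting $\varepsilon\to0$ proves (ii). Part (iii) follows in the same way from the last sentence of the proposition.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop}}

We may assume that the strategy reads exactly $n'$ distinct records, with $n\le n'\lesssim n$. We construct priors $\Pi_+$ and $\Pi_-$ on $\M$ such that $\Pi_\pm(\pm\Psi\ge\Delta)\to1$. We then show that the two resulting laws of everything the strategy sees have Kullback--Leibler divergence $\lesssim n\varepsilon^2\Delta^2$. Pinsker's inequality gives \eqref{eq:test}. Implied constants do not depend on $\varepsilon$.

{\em Step 1: a family of laws.} Let $b$ be a nonzero smooth function with compact support in $(0,1)^d$, with $|b|\le1$, and odd under $w_1\mapsto1-w_1$. Let $b_C$ be its copy on a cell $C$ of level $l$, obtained by rescaling the argument. The level $l\to\infty$ is chosen below. Take $a\equiv c_02^{-l\alpha}$ and $0<a'\le c_02^{-l\beta}$.

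Attach to each cell a weight $\lambda_C\in[2,2\Lambda]$ and signs $\xi_C,\zeta_C\in\{-1,1\}$. Let $W$ have density proportional to $\lambda_C$ on $C$. Let $A,Y\in\{0,1\}$ satisfy, on $C$,
\[
P(A=0\mid W)=\frac{1+a\xi_Cb_C}2,\qquad Q(1,\cdot)=\frac12,\qquad Q(0,\cdot)=\frac{1+a'\zeta_Cb_C(1-a\xi_Cb_C)}2 .
\]
For a small constant $c_0$ and large $l$, these laws belong to $\M^b$ and to $\M^c$. Indeed, the bumps have disjoint supports, $PA^2=1/2$, and the variances of both influence curves tend to $1$. Since $\int b=\int b^3=0$,
\begin{equation}\label{eq:psi}
\Psi^c(P)=2\Psi^b(P)=aa'\|b\|_2^2\,\langle\xi\zeta\rangle,\qquad
\langle\xi\zeta\rangle\equiv\frac{\sum_C\lambda_C\xi_C\zeta_C}{\sum_C\lambda_C}.
\end{equation}
For $W$ in $C$, the conditional density of $(A,Y)$ given $W$, with respect to the uniform law on $\{0,1\}^2$, is $1+a\xi_Cf_1+a'\zeta_Cf_2$, where
\[
f_1\equiv(1-2A)b_C,\qquad f_2\equiv(1-A)(2Y-1)b_C(1-a^2b_C^2).
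\]
Both functions are bounded by $1$ and do not involve the signs.

{\em Step 2: the information in one reading.} Suppose that the signs of a cell have prior law $(1+\varrho\xi\zeta)/4$, with $|\varrho|\le1$, and that $r$ records of the cell have been read. Write their likelihood as $e_0+e_1\xi+e_2\zeta+e_3\xi\zeta$. With $\bar a\equiv a+a'$, it lies between $(1-\bar a)^r$ and $(1+\bar a)^r$. Flipping $\xi$ changes it by at most $2ra(1+\bar a)^r$, and flipping $\zeta$ by at most $2ra'(1+\bar a)^r$. So all $|e_i|\le(1+\bar a)^r$, and
\[
|e_1|,|e_3|\le ra(1+\bar a)^r,\qquad|e_2|,|e_3|\le ra'(1+\bar a)^r .
\]
The posterior means of $\xi$ and $\zeta$ are
\[
\frac{e_1+\varrho e_2}{e_0+\varrho e_3}\quad\text{and}\quad\frac{e_2+\varrho e_1}{e_0+\varrho e_3},\qquad\text{where }e_0+\varrho e_3\ge(1-\bar a)^r .
\]
Their derivatives in $\varrho$ are bounded by $2ra'\Gamma^r$ and $2ra\Gamma^r$ respectively, where $\Gamma\equiv\{(1+\bar a)/(1-\bar a)\}^2\to1$.

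Consider the predictive densities of $(A,Y)$ for a new record in the cell, under $\varrho$ and under $-\varrho$. They differ by at most $8aa'|\varrho|r\Gamma^r$, and both are at least $1/2$. Their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is at most
\begin{equation}\label{eq:one}
128\,(aa'\varrho\,r\,\Gamma^r)^2 .
\end{equation}
In the priors below, the cells are independent. The choices of the strategy depend only on what it has seen, so the posterior also factorizes over cells. By the chain rule, the total divergence is at most the expected sum of \eqref{eq:one} over the $n'$ readings.

For each $N$ we use Step 4 if $N^{-t/d}$ is the largest term of $\rho_N$, and Step 3 otherwise.

{\em Step 3: the summary is too coarse.} Let $l$ be the smallest level with $H_l\ge\Lambda'n'/\varepsilon^2$. By minimality, $2^{-lt}\ge c'_\varepsilon\rho_N$ for some $c'_\varepsilon>0$. Take $\lambda_C\equiv2$, so that $W$ is uniform. Call a cell {\em hidden} if it satisfies \eqref{eq:hidden}. Under $\Pi_\pm$, take $\varrho=\pm1$ in the hidden cells and $\varrho=0$ in the others.

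With probability tending to one, $\pm\langle\xi\zeta\rangle\ge1/(2\Lambda')$. In view of \eqref{eq:psi}, choose $a'$ so that $\Delta=aa'\|b\|_2^2/(4\Lambda')$. This is possible if $c_\varepsilon$ is small enough.

The summaries have the same law under both priors. Given the past, the covariate of a newly read record $i$ has law $P(\cdot\mid V_i)$ under both. It therefore falls in a given hidden cell with probability at most $p\equiv\varepsilon^2/n'$. Let $r_{C,j}$ be the number of the first $j$ readings that fall in $C$, and
\[
\Theta_j\equiv\sum_{C\text{ hidden}}(2^{r_{C,j}}-1).
\]
Then $E[\Theta_{j+1}-\Theta_j\mid\text{past}]\le1+p\Theta_j$. For $j\le n'$ and $\varepsilon\le1$, it follows that $pE\Theta_j\le(1+p)^j-1\le2\varepsilon^2$.

Since $r^2\Gamma^{2r}\lesssim2^r-1$, the expectation of \eqref{eq:one} at reading $j+1$ is $\lesssim(aa')^2pE\Theta_j\lesssim\varepsilon^2\Delta^2$, as required.

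{\em Step 4: the data set is too small.} Let $l$ be the smallest level with $2^{ld}\ge N$, so that $2^{-lt}\gtrsim\rho_N$. Put $\lambda'\equiv1+\Lambda\in(2,2\Lambda)$.

The sequences $((\lambda/\lambda')^k)_{k\ge0}$, for $\lambda\in[2,\lambda')$, span a dense subspace of the space of null sequences with the supremum norm. Indeed, a summable sequence that annihilates them defines a power series vanishing on an interval, so it is zero, and the Hahn--Banach theorem applies. Hence there are distinct $\lambda_1,\dots,\lambda_I\in[2,\lambda')$ and reals $y_1,\dots,y_I$, depending only on $\varepsilon$ and $\Lambda$, such that
\[
\Bigl|\sum_iy_i(\lambda_i/\lambda')^k-\1\{k=1\}\Bigr|\le\varepsilon\qquad\text{for all }k\ge0.
\]
Let $\lambda$ equal $2\Lambda$ with probability $1/2$, and each $\lambda_i$ with probability $1/(2I)$. Set $\varrho(2\Lambda)\equiv0$ and $\varrho(\lambda_i)\equiv2I\tau y_ie^{\lambda_i}$, where $\tau=\tau(\varepsilon)>0$ is so small that $|\varrho|\le1$. Then
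\begin{equation}\label{eq:mom}
\bigl|E[\varrho(\lambda)e^{-\lambda}\lambda^k]-\tau\lambda'\1\{k=1\}\bigr|\le\tau\varepsilon(\lambda')^k .
\end{equation}
Under $\Pi_\pm$, draw the $\lambda_C$ independently from this law, and then the signs of each cell with parameter $\pm\varrho(\lambda_C)$.

Write $\lambda=\sum_{k\ge0}e^{-\lambda}\lambda^{k+1}/k!$. If $\varepsilon\le e^{-\lambda'}/2$, then \eqref{eq:mom} gives
\[
E[\lambda\varrho(\lambda)]\ge\tau\lambda'(1-\varepsilon e^{\lambda'})\ge\tau.
\]
By the law of large numbers, $\pm\langle\xi\zeta\rangle\ge\tau/(4\Lambda)$ with probability tending to one. Choose $a'$ so that $\Delta=aa'\|b\|_2^2\tau/(8\Lambda)$, which is again possible for small $c_\varepsilon$.

Generate the data as follows. Place a Poisson$(\lambda_C)$ number of uniform points in each cell, order all the points at random, and use the first $N$ as covariates. The expected number of points is at least $2N$. There are thus enough points except with probability $o(1)$, which is absorbed in \eqref{eq:test}. Given that there are enough, the data have the required law. If there are not, nothing is read.

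Reveal all the points to the strategy. The points and the summaries have the same law under both priors. Given them, the cells remain independent, and the signs of a cell containing $k$ points have parameter $\pm\bar\varrho_k$, where
\[
\bar\varrho_k\equiv\frac{E[\varrho(\lambda)e^{-\lambda}\lambda^k]}{E[e^{-\lambda}\lambda^k]},\qquad
|\bar\varrho_k|\le2e^{2\Lambda}\tau\varepsilon\Bigl(\frac{\lambda'}{2\Lambda}\Bigr)^k\quad\text{for }k\ge2.
\]
At any reading in such a cell, $r\le k-1$. So \eqref{eq:one} vanishes if $k=1$. Since $\lambda'<2\Lambda$ and $\Gamma\to1$, it is $\lesssim(aa'\tau\varepsilon)^2\lesssim\varepsilon^2\Delta^2$ uniformly in $k\ge2$, as required.

{\em Step 5: the rejective sample alone.} Take $W$ uniform. By Lemma~\ref{lem:iid}, we may work under $\mathbb Q$ at the cost of a term $o(1)$. The selected set and the unselected summaries are then independent of the selected records, and their law does not involve the signs. The selected pairs $(W,V)$ are i.i.d.\ with a law free of the signs, under which every cell has probability $\lesssim2^{-ld}$. Given these pairs, $(A,Y)$ is as in Step 1. Revealing the selected records one at a time, Step 3 applies with $H_l=2^{ld}$ and every cell hidden. \qed

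\subsection*{Proof of Lemma~\ref{lem:types}}

In (i) and (ii), let $d_2\equiv d-d_1$ and $r\equiv\max(2^{-l},\gamma)$, so that $H_l=2^{ld}r^{d_1}$.

(i) Partition $\mathbb R^{d_1}$ into cubes of side $r$. Group the cells according to the cube that contains the image of their center under $v$. The image of a cluster has diameter $O(r)$. The cluster therefore has volume $O(r^{d_1})$ and contains $O(H_l)$ cells. Also, $V$ is within $O(r)$ of the image of the center of the cell of $W$, which leaves a bounded number of possible clusters.

(ii) By (i), only \eqref{eq:hidden} remains to be checked. We use the cells inside $[1/4,3/4)^d$. Let $\gamma>0$. Given $V$, $W$ is uniform on a set $\{w\in[0,1)^d:v(w)\in B\}$, where $B$ is a cube of side $\gamma$.

If this set meets $[1/4,3/4)^d$ at a point $w_0$, its volume is $\gtrsim\gamma^{d_1}$. To see this, shrink $B$ about $v(w_0)$ by a small fixed factor, lift it through $w_0$ by a right inverse of $v$, and add a small fixed ball of $\ker v$. On the other hand, its intersection with a cell has volume $\lesssim2^{-ld_2}\min(\gamma,2^{-l})^{d_1}$. The ratio of the two volumes is $\lesssim1/H_l$. For $\gamma=0$, argue in the same way with $d_2$-dimensional volume on the fibers of $v$.

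(iii) For each value of $V$, at most $2^{ld}/(2K)$ cells have conditional probability above $2K2^{-ld}$. So at least half of the cells satisfy $P(W\in C\mid V)\le\min(1,2K2^{-ld})\le2/H_l$ for all values of $V$. \qed

\begin{thebibliography}{99}\small
\bibitem{BCJ} P.~Bertail, A.~Chambaz and E.~Joly. Practical targeted learning from large data sets by survey sampling. arXiv preprint, June 2016.
\bibitem{BCC} P.~Bertail, E.~Chautru and S.~Cl\'emen\c{c}on. Empirical processes in survey sampling with (conditional) Poisson designs. {\em Scand. J. Stat.}, 44:97--111, 2017.
\bibitem{CM} H.~Chiba and K.~Morikawa. Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288, 2026.
\bibitem{Frongillo} R.~Frongillo, N.~Mehta, T.~Morgan and B.~Waggoner. Multi-observation regression. In {\em AISTATS}, 2019.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. {\em Oper. Res.}, 56:607--617, 2008.
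\bibitem{Hajek} J.~H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. {\em Ann. Math. Statist.}, 35:1491--1523, 1964.
\bibitem{HW} Q.~Han and J.~A. Wellner. Complex sampling designs: uniform limit theorems and applications. {\em Ann. Statist.}, 49:459--485, 2021.
\bibitem{HL} Y.~Hou and Z.~Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem{Karim} M.~E. Karim. Cross-fitted survey-weighted TMLE with design-based variance for causal machine learning. arXiv:2606.30918, 2026.
\bibitem{KL} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.
\bibitem{Liu} L.~Liu, R.~Mukherjee, W.~K. Newey and J.~M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem{NR} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
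\bibitem{Qiu} S.~Qiu, S.~Gruber, P.~A. Shaw, B.~D. Williamson and M.~J. van der Laan. Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131, 2026.
\bibitem{R08} J.~Robins, L.~Li, E.~Tchetgen Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. {\em IMS Collections}, 2:335--421, 2008.
\bibitem{R09} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. {\em Electron. J. Stat.}, 3:1305--1321, 2009.
\bibitem{Sun} Y.~Sun, D.~W. Apley and J.~Staum. Efficient nested simulation for estimating the variance of a conditional expectation. {\em Oper. Res.}, 59:998--1007, 2011.
\bibitem{vdLR} M.~J. van der Laan and D.~Rubin. Targeted maximum likelihood learning. {\em Int. J. Biostat.}, 2, 2006.
\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Ann. Statist.}, 47:857--883, 2019.
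\end{thebibliography}

\end{document}
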